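# A Short Proof of the Convergence of Sample Average Stationary Points for Stochastic Programs with Nonsmooth Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Xu and Meng (2007) for the sample average approximation of stochastic programs with a nonsmooth equality constraint. The constraint is locally Lipschitz and uniquely solvable with a nonsingular partial generalized Jacobian, the sample is i.i.d., and the probability space is nonatomic. With probability one, an accumulation point of weak generalized Karush-Kuhn-Tucker points of the approximations is such a point of the true problem, provided that the feasible set is closed near it, the generalized gradients are integrably bounded near it, and the normal cone is outer semicontinuous at it. The last condition holds for convex feasible sets. It is missing from the original statement, and we show that it cannot be omitted. Without it, the conclusion holds with the limiting normal cone. The proof uses no limit theorem for random sets or random functions: each wrong candidate for a limit is excluded by one direction and one real random variable.

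*Key words:* sample average approximation; stationary points; random set-valued mappings; strong law of large numbers

*MSC subject classification:* Primary: 90C15; secondary: 90C31, 49J53

## 1. Introduction

Our subject is the stochastic program

$$\min_{x\in\mathscr X}\ \mathbb E[f(x,y(x,\xi),\xi)], \tag{1}$$

in which $y(x,\xi)$ is defined implicitly by

$$H(x,y,\xi)=0. \tag{2}$$

The function $f:\mathbb R^m\times\mathbb R^n\times\mathbb R^k\to\mathbb R$ is continuously differentiable, $H:\mathbb R^m\times\mathbb R^n\times\mathbb R^k\to\mathbb R^n$ is locally Lipschitz, and $\mathscr X\subset\mathbb R^m$ is nonempty. The random vector $\xi:\Omega\to\Xi\subset\mathbb R^k$ is defined on a nonatomic probability space $(\Omega,\mathscr F,P)$; its own distribution may have atoms. Given an independent identically distributed (i.i.d.) sample $\xi^1,\xi^2,\dots$ of $\xi$, the sample average approximation (SAA) of (1) is

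$$\min_{x\in\mathscr X}\ \frac1N\sum_{i=1}^N f(x,y(x,\xi^i),\xi^i). \tag{3}$$

The main theorem of Xu and Meng [16, Theorem 3.1] says that, under nonsingularity and integrability conditions, accumulation points of weak generalized Karush-Kuhn-Tucker (GKKT) points of (3) are weak GKKT points of (1) with probability one (w.p.1). The difficulty is that the accumulation point depends on the sample, while the generalized gradients are set valued and only upper semicontinuous.

The proofs of such results known to us first establish a limit law for the sample average mappings. Xu and Meng derive a uniform law with two tolerances from the law of large numbers for random sets of Artstein and Vitale [1]. They then remove the tolerances by a set-valued dominated convergence argument. Shapiro and Xu [13] prove a uniform law with an enlarged limit mapping, and Tian and Royset [14] show that the enlargement cannot in general be dropped. Norkin and Wets [10] prove a graphical law.

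Closest to our argument are two proofs that work with support functions. Milz [9] applies the epigraphical law of Artstein and Wets [2] to Clarke directional derivatives and bounds the subgradients in a separate step. Le [8] obtains graphical convergence from weak convergence of the empirical measures, the de la Vallée-Poussin criterion, the portmanteau theorem, and a finite net of directions.

We dispense with the limit law by choosing a direction before sampling. If $0$ lies outside the expectation of a random mapping at some point, one direction separates the two. The largest value in that direction over a small neighborhood is then a real random variable with negative mean. Its sample mean is eventually negative, so the neighborhood eventually contains no zero of the sample average mapping. Normalizing the multiplier turns the GKKT condition into such a problem about zeros, and also removes the need to bound the multipliers.

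The whole proof consists of Lemma 2.2, Lemma 3.1, and the proof of Theorem 3.1. Its only probabilistic limit theorem is the strong law for real random variables. It also uses Clarke's implicit function theorem and Aumann's description of the expectation of one fixed random set, on both of which [16] relies as well.

The devices are classical. Taking a supremum over a small neighborhood and applying the scalar strong law is Wald's argument [15] for maximum likelihood. Huber [6] adapted it to estimating equations, and it also underlies epigraphical laws. The normalization is the one familiar from Fritz John conditions. The statement of Lemma 3.1 is essentially the outer half of the graphical law in [10]. Our contribution is the shorter derivation.

One correction is needed. The theorem in [16] is printed for an arbitrary feasible set, and in that generality it is false. We prove it whenever the normal cone is outer semicontinuous at the accumulation point, and we show that this is exactly the condition under which it holds for all admissible $f$ and $H$. Without this condition, we prove it with the limiting normal cone.

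The proof occupies §§2, 3.1, and 3.2. In §3.3 and §4 we recover the uniform law of [16] and its theorem on smoothed problems. In §5 we justify the correction. We do not revisit the results of [16] on global minimizers.

## 2. Preliminaries

We write $S(x,r)$ for the closed Euclidean ball with center $x$ and radius $r$, and identify gradients with vectors. For a nonempty compact set $K$, let

$$\|K\|:=\max_{a\in K}\|a\|,\qquad \sigma(d,K):=\max_{a\in K}\langle d,a\rangle .$$

For a set-valued mapping $\mathscr A(z,\xi)$, let

$$\mathscr A(U,\xi):=\bigcup_{z\in U}\mathscr A(z,\xi),\qquad \mathscr A_N(z):=\frac1N\sum_{i=1}^N\mathscr A(z,\xi^i),$$

where sets are added elementwise. All probability spaces, including $\Xi$ with the distribution of $\xi$, are taken to be complete.

### 2.1. Upper semicontinuity and random sets

A mapping $\mathscr A$ with nonempty compact values is *upper semicontinuous* if, whenever $p_j\to p$ in its domain and $a_j\in\mathscr A(p_j)$, a subsequence of $\{a_j\}$ converges to a point of $\mathscr A(p)$. This is the sequential form of the usual definition. Such a mapping sends compact sets to compact sets. The property is preserved by Cartesian products, by composition with continuous functions on either side, and, by Carathéodory's theorem, by convex hulls.

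A mapping $K$ from $\Xi$ to the nonempty compact subsets of $\mathbb R^l$ is *measurable* if $\{\xi:K(\xi)\cap F\ne\emptyset\}$ is measurable for every closed set $F$. In that case $\|K(\cdot)\|$ and $\sigma(d,K(\cdot))$ are measurable functions.

Note that if $\mathscr A$ is jointly upper semicontinuous on $Z\times\Xi$ and $U\subset Z$ is nonempty and compact, then $\mathscr A(U,\cdot)$ is measurable. Indeed, extracting subsequences shows that $\{\xi:\mathscr A(U,\xi)\cap F\neq\emptyset\}$ is closed in $\Xi$.

The expectation $\mathbb E[K(\xi)]$ is the set of all $\mathbb E[a]$, where $a$ is an integrable random vector on $\Omega$ with $a(\omega)\in K(\xi(\omega))$ almost surely. We quote the following result of Aumann [4]; see also Aubin and Frankowska [3, §8.6]. It involves neither a parameter nor a sample.

**Lemma 2.1 (Aumann).** *If $P$ is nonatomic, $K$ is measurable, and $\mathbb E\|K(\xi)\|<\infty$, then $\mathbb E[K(\xi)]$ is nonempty, compact, and convex, and $\sigma(d,\mathbb E[K(\xi)])=\mathbb E[\sigma(d,K(\xi))]$ for every $d$.*

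### 2.2. The implicit function

Let $\partial H$ denote the Clarke generalized Jacobian of $H$ in all its variables. Let $\pi_x\partial H$ and $\pi_y\partial H$ be the sets of the $x$-blocks and $y$-blocks of its matrices.

**Assumption 2.1.** *For every $(x,\xi)\in\mathscr X\times\Xi$, equation (2) has a unique solution $y(x,\xi)$, and every matrix in $\pi_y\partial H(x,y(x,\xi),\xi)$ is nonsingular.*

This is weaker than what is assumed in [16], where $H$ is also piecewise smooth and the inverses are uniformly bounded. Uniqueness is a standing assumption there. It also follows from the uniform bound; see the appendix.

Following [16], define

$$\mathscr G(x,\xi):=\nabla_x f+\Lambda\,\pi_x\partial H,\qquad \Lambda:=-\nabla_y f\ \operatorname{conv}\big([\pi_y\partial H]^{-1}\big), \tag{4}$$

with all derivatives evaluated at $(x,y(x,\xi),\xi)$.

**Lemma 2.2.** *Under Assumption 2.1, $\mathscr G$ has nonempty compact values and is upper semicontinuous on $\mathscr X\times\Xi$.*

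*Proof.* Clarke's implicit function theorem [5, §7.1] states that if $H(\bar x,\bar y,\bar\xi)=0$ and every matrix in $\pi_y\partial H(\bar x,\bar y,\bar\xi)$ is nonsingular, then (2) has a Lipschitz solution function near $(\bar x,\bar\xi)$ that takes the value $\bar y$ at that point. By uniqueness, this function agrees with $y(\cdot,\cdot)$ wherever both are defined. Hence $y(\cdot,\cdot)$ is continuous.

The mapping $\partial H$ has nonempty compact values and is upper semicontinuous [5, Proposition 2.6.2]. Formula (4) builds $\mathscr G$ from $\partial H$ and the continuous functions $y$ and $\nabla f$ by projection, inversion of nonsingular matrices, a convex hull, multiplication, and addition. Each of these operations preserves both properties. □

### 2.3. GKKT conditions

As in [16], the normal cone $\mathscr N_{\mathscr X}(x)$ is the polar of the contingent cone $\limsup_{t\downarrow0}(\mathscr X-x)/t$. A point $x\in\mathscr X$ is a *weak GKKT point* of the true problem (1) if

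$$0\in\mathbb E[\mathscr G(x,\xi)]+\mathscr N_{\mathscr X}(x), \tag{5}$$

and of the SAA problem (3) if

$$0\in\mathscr G_N(x)+\mathscr N_{\mathscr X}(x). \tag{6}$$

The *limiting normal cone* $\mathscr N^L_{\mathscr X}(x)$ consists of all limits of vectors $v_j\in\mathscr N_{\mathscr X}(x_j)$ with $x_j\in\mathscr X$ and $x_j\to x$. We call $\mathscr N_{\mathscr X}$ *outer semicontinuous* at $x$ if $\mathscr N^L_{\mathscr X}(x)=\mathscr N_{\mathscr X}(x)$. This holds if $\mathscr X$ is convex, or if it is Clarke regular at $x$; see Rockafellar and Wets [12, Chapter 6].

## 3. Sample average approximations

We first study zeros of sample average mappings and then reduce (6) to that case.

### 3.1. Zeros of sample average mappings

**Lemma 3.1.** *Let $Z\subset\mathbb R^p$, and let $\mathscr A$ map $Z\times\Xi$ to the nonempty compact subsets of $\mathbb R^l$. Suppose that*

(a) *$\mathscr A(z,\xi)$ is upper semicontinuous in $z$ and measurable in $\xi$;*

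(b) *every point of $Z$ has arbitrarily small compact neighborhoods $U$ in $Z$ such that $\mathscr A(U,\cdot)$ is measurable and $\mathbb E\|\mathscr A(U,\xi)\|<\infty$.*

*Then the following holds on a single event of probability one. Whenever $N_j\to\infty$, $z_j\to z^*$ in $Z$, and $0\in\mathscr A_{N_j}(z_j)$ for all $j$, we have $0\in\mathbb E[\mathscr A(z^*,\xi)]$.*

*Proof.* Let $Z_0:=\{z\in Z:0\notin\mathbb E[\mathscr A(z,\xi)]\}$, and fix $\bar z\in Z_0$. By Lemma 2.1 and strict separation, there is a direction $d$ with

$$\mathbb E[\sigma(d,\mathscr A(\bar z,\xi))]<0 .$$

Let $U$ run through a decreasing sequence of neighborhoods as in (b), shrinking to $\bar z$. By upper semicontinuity, the integrable functions $h_U:=\sigma(d,\mathscr A(U,\cdot))$ decrease pointwise to $\sigma(d,\mathscr A(\bar z,\cdot))$. By monotone convergence, we can fix $U$ with $\mathbb E[h_U(\xi)]<0$.

If $0\in\mathscr A_N(z)$ for some $z\in U$, then $0=\frac1N\sum_{i=1}^N a^i$ with $a^i\in\mathscr A(z,\xi^i)$, and so

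$$0=\frac1N\sum_{i=1}^N\langle d,a^i\rangle\le\frac1N\sum_{i=1}^N h_U(\xi^i).$$

By the strong law, the right-hand side tends to $\mathbb E[h_U(\xi)]<0$ w.p.1. Thus, w.p.1, $\mathscr A_N$ has no zero in $U$ for all large $N$.

As $\bar z$ varies, the interiors in $Z$ of these sets $U$ cover $Z_0$. By Lindelöf's theorem, countably many of them do. On the intersection of the corresponding events of probability one, no limit $z^*$ of zeros lies in $Z_0$. □

### 3.2. Convergence of GKKT points

Let $\mathscr D$ be the set of points $x\in\mathscr X$ for which there is $\eta>0$ such that

$$S(x,\eta)\cap\mathscr X\ \text{is compact}\quad\text{and}\quad\mathbb E\|\mathscr G(S(x,\eta)\cap\mathscr X,\xi)\|<\infty. \tag{7}$$

This set is open relative to $\mathscr X$ and does not depend on the sample.

**Theorem 3.1.** *Let Assumption 2.1 hold. On a single event of probability one, every accumulation point $x^*\in\mathscr D$ of any sequence $\{x_N\}$ of weak GKKT points of (3) satisfies*

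$$0\in\mathbb E[\mathscr G(x^*,\xi)]+\mathscr N^L_{\mathscr X}(x^*). \tag{8}$$

*In particular, $x^*$ is a weak GKKT point of (1) if $\mathscr N_{\mathscr X}$ is outer semicontinuous at $x^*$.*

*Proof.* Let $\Sigma$ be the unit sphere of $\mathbb R\times\mathbb R^m$. For $z=(x,t,w)\in Z:=\mathscr D\times\Sigma$, put

$$\mathscr A(z,\xi):=t\,\mathscr G(x,\xi)+w .$$

By Lemma 2.2, $\mathscr A$ is jointly upper semicontinuous, which gives the measurability required in Lemma 3.1 (see §2.1). Condition (7) gives the compact neighborhoods and, since $\|\mathscr A\|\le\|\mathscr G\|+1$, the integrability. We work on the event supplied by that lemma.

Choose $v_N\in\mathscr N_{\mathscr X}(x_N)$ with $0\in\mathscr G_N(x_N)+v_N$, and set

$$(t_N,w_N):=\frac{(1,v_N)}{\|(1,v_N)\|}\in\Sigma .$$

Along a subsequence, $x_N\in\mathscr D$ and $(x_N,t_N,w_N)\to(x^*,t,w)\in Z$. Since $0\in\mathscr A_N(x_N,t_N,w_N)$, Lemma 3.1 yields

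$$0\in t\,\mathbb E[\mathscr G(x^*,\xi)]+w .$$

If $t=0$, this forces $w=0$, which is impossible on $\Sigma$. Hence $v_N=w_N/t_N\to w/t$ along the subsequence. Therefore $w/t\in\mathscr N^L_{\mathscr X}(x^*)$ and $-w/t\in\mathbb E[\mathscr G(x^*,\xi)]$, which is (8). □

Note that the hypotheses of [16, Theorem 3.1] place $x^*$ in $\mathscr D$. They provide a compact set $\mathscr C$ with $S(x^*,\eta)\cap\mathscr X\subset\mathscr C\subset\mathscr X$, on which $\|\nabla_xf\|$, $\|\Lambda\|$, and $\|\pi_x\partial H\|$ are at most $\kappa_0(\xi)$, where $\mathbb E[\kappa_0(\xi)+\kappa_0(\xi)^2]<\infty$. Then $S(x^*,\eta)\cap\mathscr X=S(x^*,\eta)\cap\mathscr C$ is compact, and $\|\mathscr G\|\le\kappa_0+\kappa_0^2$ on it. Because $\mathscr D$ is deterministic, the objects $x^*$, $\eta$, $\mathscr C$, and $\kappa_0$ may all depend on the sample path. No measurability of $x_N$ is required.

### 3.3. A uniform law of large numbers

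The uniform law from which [16] starts is now a consequence. For compact sets $K$ and $K'$, let $\mathbb D(K,K'):=\max_{a\in K}\operatorname{dist}(a,K')$.

**Corollary 3.1.** *Let $V\subset\mathbb R^p$ be compact, and let $\mathscr A$ map $V\times\Xi$ to the nonempty compact subsets of $\mathbb R^l$ and be upper semicontinuous in its first argument. Suppose that $\|\mathscr A(v,\xi)\|\le\kappa(\xi)$ with $\mathbb E[\kappa(\xi)]<\infty$, and that $\mathscr A^\delta(v,\cdot):=\mathscr A(S(v,\delta)\cap V,\cdot)$ is measurable for all $v\in V$ and $\delta\ge0$. Then, w.p.1, for every $\delta>0$,*

$$\sup_{v\in V}\mathbb D\big(\mathscr A_N(v),\mathbb E[\mathscr A^\delta(v,\xi)]\big)\to0 .$$

*Proof.* Lemma 3.1 applies to $\mathscr A(v,\xi)-a$ with $z=(v,a)\in V\times\mathbb R^l$. For (b), use the neighborhoods $(S(v,r)\cap V)\times S(a,r)$, whose images $\mathscr A^r(v,\cdot)-S(a,r)$ are measurable and integrably bounded. Fix a sample path on which the conclusion of the lemma holds and the sample means of $\kappa$ converge.

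If the assertion fails, there are $\delta,\gamma>0$, $N_j\to\infty$, $v_j\in V$, and $a_j\in\mathscr A_{N_j}(v_j)$ with $\operatorname{dist}(a_j,\mathbb E[\mathscr A^\delta(v_j,\xi)])\ge\gamma$. The $a_j$ are bounded by sample means of $\kappa$, so we may assume that $(v_j,a_j)\to(v^*,a^*)$. The lemma gives $a^*\in\mathbb E[\mathscr A(v^*,\xi)]$. This set lies in $\mathbb E[\mathscr A^\delta(v_j,\xi)]$ once $\|v_j-v^*\|\le\delta$, a contradiction. □

Identifying matrices with vectors gives [16, Lemma 3.2], where the measurability hypothesis is left implicit.

## 4. SAA of a smoothed problem

Let $\widehat H(x,y,\xi,\epsilon)$ be locally Lipschitz, equal to $H$ for $\epsilon=0$, and continuously differentiable for $\epsilon\ne0$. Suppose that the matrices in $\pi_y\partial\widehat H$ have uniformly bounded inverses on $\mathscr X\times\mathbb R^n\times\Xi\times I$, where $I:=[-\epsilon_0,\epsilon_0]$ and $\epsilon_0>0$. By Lemma A.1, the equation $\widehat H=0$ has a unique solution $\hat y(x,\xi,\epsilon)$.

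Define $\widehat{\mathscr G}(x,\epsilon,\xi)$ by (4), with $\widehat H$ and $\hat y$ in place of $H$ and $y$. For $\epsilon\neq0$ this set is a singleton, and the KKT condition of the smoothed SAA problem is

$$0\in\widehat{\mathscr G}_N(x,\epsilon)+\mathscr N_{\mathscr X}(x). \tag{9}$$

Let $\widehat{\mathscr D}$ be defined by (7), with $\mathscr G(x,\xi)$ replaced by $\bigcup_{\epsilon\in I}\widehat{\mathscr G}(x,\epsilon,\xi)$.

**Theorem 4.1.** *Under these assumptions, the following holds w.p.1. If $\epsilon_N\to\epsilon^*$ in $I$ and $x_N$ satisfies (9) with $\epsilon=\epsilon_N$, then every accumulation point $x^*\in\widehat{\mathscr D}$ of $\{x_N\}$ satisfies*

$$0\in\mathbb E[\widehat{\mathscr G}(x^*,\epsilon^*,\xi)]+\mathscr N^L_{\mathscr X}(x^*).$$

*Proof.* The proof of Lemma 2.2, with $(x,\epsilon)$ as the parameter, shows that $\widehat{\mathscr G}$ is upper semicontinuous on $\mathscr X\times I\times\Xi$. The proof of Theorem 3.1 then applies with $Z=\widehat{\mathscr D}\times I\times\Sigma$ and $\mathscr A=t\,\widehat{\mathscr G}(x,\epsilon,\xi)+w$. □

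The cases $\epsilon_N\equiv\epsilon\neq0$ and $\epsilon_N\to0$ are the two parts of [16, Theorem 4.1], with the same correction of the normal cone.

## 5. An example

The proof in [16] replaces $\mathscr N_{\mathscr X}(x_N)$ by $\mathscr N_{\mathscr X}(x^*)$ when it passes from its relation (30) to its relation (28). This step needs outer semicontinuity, and so does the result.

Take $H(x,y,\xi)=y$, and let $f$ depend on $x$ only. Then $\mathscr G(x,\xi)=\mathscr G_N(x)=\{\nabla f(x)\}$, and the hypotheses of [16, Theorem 3.1] hold at every point near which $\mathscr X$ is closed.

**Example 5.1.** Let $\mathscr X=\{x\in[-2,2]^2:x_1\ge0\text{ or }x_2\ge0\}$ and $f(x)=x_2$. At $(-1/N,0)$, the normal cone contains $(0,-1)$, so this point satisfies (6). These points converge to the origin. There the contingent cone contains both coordinate axes, so the normal cone is $\{0\}$ and (5) fails.

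The same failure occurs wherever outer semicontinuity fails.

**Proposition 5.1.** *Let $\mathscr X$ be closed near $x^*\in\mathscr X$, and let $v\in\mathscr N^L_{\mathscr X}(x^*)\setminus\mathscr N_{\mathscr X}(x^*)$. There is a continuously differentiable $f(x)$ such that, with $H=y$, the point $x^*$ is a limit of weak GKKT points of (3) and $\mathbb E[\mathscr G(x^*,\xi)]=\{-v\}$. In particular, (5) fails at $x^*$.*

The construction is given in the appendix. It shows that no vector can be removed from $\mathscr N^L_{\mathscr X}(x^*)$ in (8). Theorem 3.1 therefore covers every pair $(\mathscr X,x^*)$ for which the printed statement of [16, Theorem 3.1] is true for all admissible $f$ and $H$.

## Appendix

The following is a form of Hadamard's theorem for Lipschitz mappings; compare Pourciau [11]. It is not used in the proof of Theorem 3.1.

**Lemma A.1.** *Let $H$ be locally Lipschitz, and fix $(x,\xi)$. If every $R\in\pi_y\partial H(x,y,\xi)$, $y\in\mathbb R^n$, is nonsingular with $\|R^{-1}\|\le\delta$, then $\Phi:=H(x,\cdot,\xi)$ is a homeomorphism of $\mathbb R^n$ onto itself.*

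*Proof.* Fix $y$. By the mean value theorem [5, Proposition 2.6.5], $\Phi(y')-\Phi(y'')=R'(y'-y'')$ for some $R'$ in the convex hull of the sets $\pi_y\partial H(x,\cdot,\xi)$ along $[y',y'']$. If $y'$ and $y''$ are near $y$, upper semicontinuity puts $R'$ within $1/(2\delta)$ of the convex set $\pi_y\partial H(x,y,\xi)$. Hence

$$\|\Phi(y')-\Phi(y'')\|\ge\|y'-y''\|/(2\delta).$$

By invariance of domain, $\Phi$ is a local homeomorphism. A theorem of John [7] states that a local homeomorphism of $\mathbb R^n$ is a homeomorphism onto $\mathbb R^n$ if $\liminf_{y'\to y}\|\Phi(y')-\Phi(y)\|/\|y'-y\|$ has a positive lower bound independent of $y$. This completes the proof. □

*Proof of Proposition 5.1.* Choose $x_j\to x^*$ in $\mathscr X$ and $v_j\in\mathscr N_{\mathscr X}(x_j)$ with $v_j\to v$. Because $\mathscr N_{\mathscr X}(x^*)$ is closed and does not contain $v$, we have $x_j\ne x^*$ for large $j$. Passing to a subsequence, assume that $r_j:=\|x_j-x^*\|$ satisfies $0<r_{j+1}\le r_j/4$. The balls $S(x_j,r_j/2)$ are then disjoint and do not contain $x^*$.

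Let $\beta$ be a smooth function that equals $1$ near the origin and vanishes outside the unit ball. Put

$$f(x):=-\langle v,x\rangle-\sum_j\langle v_j-v,\,x-x_j\rangle\,\beta\!\left(\frac{2(x-x_j)}{r_j}\right).$$

The $j$th term is supported in $S(x_j,r_j/2)$, and both it and its gradient are bounded by a fixed multiple of $\|v_j-v\|$. The series and its termwise gradient therefore converge uniformly. Hence $f$ is continuously differentiable, with $\nabla f(x_j)=-v_j$ and $\nabla f(x^*)=-v$. Each $x_j$ satisfies (6) for every $N$, and $\mathbb E[\mathscr G(x^*,\xi)]=\{-v\}$. □
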